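# On the loss of synchronization in noise layers with independent sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Russo and Shorten showed that a network can be synchronized by an extra layer in which each node receives Itô noise proportional to its disagreement with its neighbors, provided all nodes share one Brownian motion. We ask what the layer does when every node generates its own noise. For connected, undirected, $D$-regular layers with $D$ above an absolute constant, we prove that the almost sure Lyapunov exponent $\Lambda$ is positive, whatever the number of nodes. Up to additive constants, $2\Lambda\log D$ lies between $\log\log(\kappa\log D)$ and $\log\log(\nu\log D)$, where $\kappa$ measures how little neighborhoods overlap and $\nu$ measures the growth of balls. The bounds match for rings, for hypercubes, and for incidence graphs that interpolate between them. At large gain, such a layer desynchronizes every network of identical globally Lipschitz nodes.

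## 1. Introduction

Noise that vanishes at the synchronous state can serve as a control input. In [1], it is injected through a *noise-diffusion layer*, a second graph on the nodes of the network. If the layer is spectrally well conditioned and its gain is large, the network synchronizes. This result, like those of [2], uses a single Brownian motion, which must therefore reach every node.

A decentralized implementation would give each node its own noise generator. Independent noises do appear in the decision model of [1], where they are taken to be stabilizing. This raises a design question: *can the topology of the layer make up for the lack of a common source?*

Earlier work does not answer it. Itô noise can stabilize or destabilize a system [3], and consensus conditions under independent noises depending on relative states are given in [4]. But the mean square growth rate of a regular layer depends only on its degree, and quadratic Lyapunov functions leave the sign of its almost sure rate open. Independent noises with all-to-all interaction are treated in [5], to which we return in Section 7. Logarithmic size effects in globally coupled systems are studied, numerically and heuristically, in [6, 7].

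In this paper we show that the answer is negative for all regular layers of large degree, and we bound the rate of divergence in terms of the local geometry of the layer. The estimates are uniform in the number of nodes, which may be arbitrarily large compared with the degree.

The upper bound is a local version of the fractional moment method for directed polymers [8]. The lower bound uses the fact that inputs to a product of independent mean-one factors add up in $L^1$ regardless of their signs. This is Latała's theorem [9]. We prove the variant we need by a symmetrization in the spirit of [10], and combine it with the cavity method and a variance bound of Efron–Stein type [11].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the main result, which is discussed in Section 5. Section 6 treats nonlinear nodes and Section 7 collective decisions. Two lemmas are proved in the Appendix.

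## 2. Mathematical Preliminaries

### 2.1. Notation

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathcal L$ for the generator of a diffusion and $\mathcal F_t$ for the Brownian filtration.

### 2.2. Stochastic differential equations

For independent Brownian motions $b_i$, put
$$\mathcal E_i(s,t)=\exp\big(b_i(t)-b_i(s)-(t-s)/2\big),\qquad \mathcal E_i(t)=\mathcal E_i(0,t).$$
Weighting the probability by $\mathcal E_i$ turns $\log\mathcal E_i$ into a Brownian motion with drift $+1/2$. We call this the *tilted* law.

A continuous local martingale with $M(0)=0$ and $\langle M\rangle\le v$ satisfies $\mathbb P(\sup|M|\ge a)\le2e^{-a^2/2v}$. We also use the following two results.

**Lemma 1** ([12]). *Let $\Phi^{(n)}$ be i.i.d. invertible matrices with $\log^+\|(\Phi^{(1)})^{\pm1}\|$ integrable. Suppose no nonzero proper subspace is almost surely invariant. Then there is a constant $\Lambda$ such that, for each $y\ne0$, $n^{-1}\log|\Phi^{(n)}\cdots\Phi^{(1)}y|\to\Lambda$ a.s.*

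**Lemma 2** ([13]). *Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$-th. If $0\le Z-Z_j\le b$ and $\sum_j(Z-Z_j)\le Z$, then $\mathbb P(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/8b)$.*

### 2.3. Complex networks

The noise layer is a connected, simple, undirected, $D$-regular graph on $N$ nodes. We write $j\sim i$ for adjacency in the layer, $W$ for its adjacency matrix divided by $D$, and $\ell=\log D$.

Let $V_m$ be the largest number of nodes in a ball of radius $m$. For $D\ge2$ define
$$\kappa=\frac{D}{\max_{i\ne j}\#\{k:k\sim i,\ k\sim j\}},\qquad \nu=\max_{m\ge1}\Big(\frac{V_m}{D}\Big)^{1/m}.$$
Then $1\le\kappa\le D$ and $1<\nu\le\min\{D,N/D\}$.

## 3. Problem statement

We consider the two-layer network of [1] with independent noises:
$$dx_i=\Big[f(t,x_i)+\sigma\sum_{j\in\mathcal N_i}(x_j-x_i)\Big]dt+\sigma^*\sum_{j\sim i}(x_j-x_i)\,db_i.\tag{1}$$
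Here $x_i\in\mathbb R^{n_x}$, $\sigma\ge0$, and $\mathcal N_i$ is the neighborhood of $i$ in an arbitrary undirected communication graph, with largest Laplacian eigenvalue $\lambda_N$. Let $\tilde X=(x_i-\bar x)_i$, where $\bar x$ is the average state.

**Definition 1.** Network (1) *synchronizes* if $\limsup_{t\to\infty}t^{-1}\log|\tilde X(t)|<0$ a.s.

We first isolate the layer, taking $f=0$, $\sigma=0$ and $n_x=1$. The vector $y=(I-W)x\in\mathbf 1^\perp$ is an invertible linear image of $\tilde X$. After rescaling time by $(\sigma^*D)^2$ and changing the signs of the $b_i$, it solves
$$dy_i=y_i\,db_i-\frac1D\sum_{j\sim i}y_j\,db_j.\tag{2}$$

Put $h_i^2=D^{-2}\sum_{j\sim i}y_j^2$, so that $h_i\le|y|/D$ and $\sum_ih_i^2=|y|^2/D$. Itô's formula gives $\mathcal Ly_i^2=y_i^2+h_i^2$ and
$$d\log|y|=\Big(\frac{1+1/D}2-v\Big)dt+dM,\qquad d\langle M\rangle=v\,dt,\tag{3}$$
where
$$v=|y|^{-4}\sum_jy_j^2\big(y_j-(Wy)_j\big)^2\le4\max_jy_j^2/|y|^2.$$
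For any set $S$ of nodes and $r^2=\sum_{j\in S}y_j^2$, it also gives
$$\mathcal Lr^4\le6r^2\Big(r^2+\sum_{j\in S}h_j^2\Big)\le9r^4+3\Big(\sum_{j\in S}h_j^2\Big)^2.\tag{4}$$
In particular $\mathbb E|y(t)|^2=e^{(1+1/D)t}|y(0)|^2$, and $\mathbb E|y(t)|^4\le e^{7t}|y(0)|^4$ if $D\ge6$.

Let $\Phi_t$ be the flow of (2) on $\mathbf 1^\perp$, and let $c_j$ be the $j$-th column of $I-W$. Since $\mathbb E[b_j(1)\Phi_1y]=y_jc_j$, an almost surely invariant subspace that contains $y$ also contains $c_j$ whenever $y_j\ne0$. By connectivity, a nonzero invariant subspace contains every $c_j$, so it equals $\mathbf 1^\perp$. Lemma 1 and (3) therefore give a constant $\Lambda$ with
$$\lim_{t\to\infty}t^{-1}\log|y(t)|=\Lambda\quad\text{a.s., for every nonzero }y(0)\in\mathbf 1^\perp.$$
Our problem is to determine the sign and size of $\Lambda$.

## 4. The Lyapunov exponent of the noise layer

**Theorem 1.** *There are absolute constants $D_0$ and $C$ such that every connected $D$-regular layer with $D\ge D_0$ satisfies $\Lambda>0$ and*
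$$\log\log(\kappa\log D)-C\ \le\ 2\Lambda\log D\ \le\ \log\log(\nu\log D)+C.$$

*Proof.* Throughout, $D$ is large, and all error terms are uniform over layers.

**Estimate from above.** Put $\epsilon=1/\log(\nu\ell)$. Define $p=1+2\lambda$ by $D^{1-p}=c_0\epsilon$, where the small absolute constant $c_0$ is chosen below. Both $\epsilon$ and $\lambda$ tend to zero as $D\to\infty$. It suffices to show that $\Lambda\le\lambda+C/\ell$.

We first smooth $|y_i|$. Let $(w_k)$ be row $i$ of $\sum_{m\ge1}(W/D)^m$, and set
$$H_i^2=\sum_kw_ky_k^2,\qquad \rho_i^2=y_i^2+H_i^2>0.$$
Then $H_i^2=D^{-2}\sum_{j\sim i}\rho_j^2\ge h_i^2$ and $\mathcal L\rho_i^2=\rho_i^2+H_i^2$.

The coefficient of $db_j$ in $dH_i^2$ is $2w_jy_j^2-2y_jD^{-1}\sum_{k\sim j}w_ky_k$. Since $D^{-2}\sum_{k\sim j}w_k\le w_j$, Cauchy–Schwarz bounds its modulus by $4\sqrt{w_j}\,|y_j|H_i$. So the diffusion vector of $H_i^2$ has norm at most $4H_i^2$. That of $y_i^2$ has norm between $2y_i^2$ and $2\rho_i^2$. Hence that of $\rho_i^2$ has norm $2\rho_i^2+O(H_i^2)$, and for $1\le q\le2$,
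$$\mathcal L\rho_i^q=\tfrac12q(q-1)\rho_i^q+O(\rho_i^{q-2}H_i^2),\qquad \rho_i^{q-2}H_i^2\le\rho_i^{q-p}H_i^p.\tag{5}$$

Put $z_i=e^{-\lambda t}\rho_i$, $Z_i=e^{-\lambda t}H_i$ and $Q=4\nu^2$. Introduce the nondecreasing envelope
$$u_i(t)=\sup_{s\le t}\max_jQ^{-\operatorname{dist}(i,j)}z_j(s).$$
It satisfies $z_i\le u_i$ and $u_i\ge Q^{-\operatorname{dist}(i,j)}u_j$. With $r=p-\epsilon\in[1/2,2]$, our Lyapunov functional is $V=F+\epsilon U/8$, where
$$F=\sum_i\Big(z_i^pu_i^{-\epsilon}-\tfrac14z_i^{p+\epsilon}u_i^{-2\epsilon}\Big),\qquad U=\frac1D\sum_iu_i^r.$$
Note that $F\ge\frac34F_0$, where $F_0=\sum_iz_i^pu_i^{-\epsilon}$.

*Increases of the envelope do not increase $V$.* The measure $du_i$ is carried by the times at which $u_i=Q^{-\operatorname{dist}(i,j)}z_j$ for some $j$. At such times $z_j=u_j$ and $u_i=Q^{-\operatorname{dist}(i,j)}u_j$. Two continuous functions of finite variation have the same Stieltjes measure on the set where they agree. Moreover,
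$$D^{-1}\sum_iQ^{-r\operatorname{dist}(i,j)}\le\sum_{m\ge0}\nu^m(2\nu)^{-m}=2.$$
It follows that $dU\le2\sum_j1_{\{z_j=u_j\}}d(u_j^r)$.

On the other hand, $\partial F/\partial u_j\le-\frac\epsilon2z_j^pu_j^{-\epsilon-1}$. So the envelope contributes at most $-\frac\epsilon4\sum_j1_{\{z_j=u_j\}}d(u_j^r)$ to $dF$, which offsets $\epsilon\,dU/8$.

*The remaining drift is at most $CV/\ell$.* By (5), it is at most
$$-\frac\epsilon8\sum_jz_j^pu_j^{-\epsilon}(z_j/u_j)^\epsilon+C\sum_iZ_i^pu_i^{-\epsilon}.\tag{6}$$
Call $j$ *large* if $z_j\ge u_j/(Q\ell^3)$. A neighbor $j$ of $i$ that is not large has $z_j\le\ell^{-3}u_i$. By subadditivity and the weighted AM–GM inequality,
$$
\begin{aligned}
D^pZ_i^p&\le\sum_{j\sim i,\ \rm large}z_j^p+\Big((\ell^{-3}u_i)^{2-p}\sum_{j\sim i}z_j^p\Big)^{p/2}\\
&\le\sum_{j\sim i,\ \rm large}z_j^p+\frac1\ell\sum_{j\sim i}z_j^p+\frac{u_i^p}\ell .
\end{aligned}
$$
Our choice of $\epsilon$ gives $(Q\ell^3)^\epsilon\le C$. Therefore
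$$\sum_iZ_i^pu_i^{-\epsilon}\le Cc_0\epsilon\Big(\sum_{j\ \rm large}z_j^pu_j^{-\epsilon}+\frac{F_0+U}\ell\Big),$$
and $(z_j/u_j)^\epsilon\ge c$ for large $j$. If $c_0$ is small, the first term of (6) absorbs the sum over large nodes. What remains is at most $CV/\ell$.

Thus $e^{-Ct/\ell}V$ is a nonnegative local supermartingale, and so it is a.s. bounded. Since $|y_i|\le e^{\lambda t}u_i$, we obtain $\Lambda\le\lambda+C/\ell$.

**Estimate from below.** Set
$$\mathcal A=\log(\kappa\ell),\qquad B=\exp(\ell^{2/3}),\qquad T=\lceil2\ell+10\ell^{2/3}\rceil,\qquad \beta=\mathcal A\ell^{-1/8}.$$
Thus $\log\ell\le\mathcal A\le2\ell$ and $B=D^{o(1)}$. For $m=3,4$ let
$$\chi_m(s)=\min\{(|s|-B^m/D)_+,\ D^{-1/4}\},$$
and define the closed set
$$\mathcal G=\Big\{y:\ |y|\ge B\ \text{ or }\ \sum_i\chi_3(y_i)\ge1\Big\}.$$
For $K\in[1,\ell]$, let $\tau$ be the hitting time of $K\mathcal G$. Before $\tau$ we have $|y|<KB\le B^2$.

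We measure the input that large coordinates send to their neighbors by
$$\Sigma(y,t)=1_{\{|y|\le B^2\}}\min\Big\{\beta,\ \frac1D\sum_iY_i1_{\{Y_i\ge\theta(t)\}}\Big\},$$
where $Y_i=\max_{j\sim i}|y_j|$ and $\theta(t)=\max\{D^{-1/1000},B^6e^{-t/2}\}$.

Call an event *likely* if its complement has probability $O(\ell^{-3})$, uniformly in the layer, the initial state and $K$. The next two lemmas are proved in the Appendix. In both, $n$ runs over nonnegative integers and the constants do not depend on $K$.

**Lemma 3.** *If $y(0)\in\mathcal G$, it is likely that either $\tau\le T$ or $\sum_{n<T}\Sigma(y(n),T-n)\ge c\mathcal A$.*

**Lemma 4.** *If $y(0)\notin K\mathcal G$ and $T'\le\ell/100$ is an integer, it is likely that*
$$\sum_i\chi_4(y_i(T'))\ge c\sum_{n<T'}\Sigma(y(n),T'-n)-o(\mathcal A).$$

Let $y(0)\in\mathcal G$ and $g=\lfloor\ell/200\rfloor$. Cover $[0,T]$ by the windows $[mg,\min\{(m+2)g,T\}]$, of which there are at most $500$. Each $n<T$ lies in a window whose end $t'$ is either $T$ or at least $n+g$. In both cases $\theta(t'-n)\le\theta(T-n)$.

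Apply Lemma 3, and apply Lemma 4 in each window that starts before $\tau$. It is likely that either $\tau\le T$, or some window ends with $\sum_i\chi_4(y_i)\ge c_1\mathcal A$, where $c_1\le1/2$ is absolute. Choose $K=c_1\mathcal A$. Since $K\chi_3(s/K)\ge\chi_4(s)$, the second alternative also gives $\tau\le T$. Hence $\tau\le T$ is likely.

To iterate this, put $\Psi(y)=\max\{a>0:y\in a\mathcal G\}$. Because $\chi_3(s)\le Ds^2$, we have $|y|/B\le\Psi(y)\le\sqrt D\,|y|$. Start from $\Psi(y(0))=1$ and let $\xi=\log\Psi(y(\tau\wedge T))$. Then $\xi\ge\log K$ on a likely event, and $\mathbb E\xi^2\le C\ell^2$ by (3). Cauchy–Schwarz gives $\mathbb E\xi\ge\log K-1>0$.

Rescaling and restarting produces stopping times $t_n\le nT$. By the strong law for martingales,
$$\liminf_n n^{-1}\log|y(t_n)|\ge\log K-1.$$
So $t_n\to\infty$ and $\Lambda\ge(\log K-1)/T>0$. Finally, $T=2\ell(1+O(\ell^{-1/3}))$ and $\log K\le\log\ell$, whence $2\ell\Lambda\ge\log\mathcal A-C$. ∎

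### Example: rings, hypercubes and projective geometries

Theorem 1 determines $2\Lambda\log D$ up to $O(1)$ on any family with $\nu\le(\kappa\log D)^{O(1)}$.

| Layer | Parameters | $2\Lambda\log D+O(1)$ |
|---|---|---|
| Ring of any length, each node joined to its $D$ nearest nodes; complete graph | $\nu\le2$ | $\log\log\log D$ |
| Point–hyperplane incidence graph of $PG(m,q)$, $m\ge2$ | $\kappa\ge q$, $\nu\le2(q+1)$ | $\log\log(q\log D)$ |
| Hypercube; connected regular graph without 4-cycles | $\kappa\ge D/2$, $\nu\le D$ | $\log\log D$ |

In the first row $V_m\le mD+1$. In the second row $N=2(qD+1)$, and two nodes have at most $(D-1)/q$ common neighbors. In the third row they have at most two.

## 5. Remarks

- Since $\kappa\ge1$ and $\nu\le D$, the first and last rows of the table are, up to $O(1)$, the extreme values over all regular layers of degree $D$. The mean square rate $1+1/D$ is the same for all of them.
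- Some condition on the degree is necessary. By (3), a single edge has $\Lambda=-1$ and a triangle has $\Lambda=-3/8$. The proof gives a very large $D_0$, and we do not know its least value.
- The mechanism can be read from the proof. A large coordinate passes a fraction $1/D$ of its size to each neighbor. Most of these seeds decay, but a few grow back in time about $2\log D$. On the way up they seed their own neighbors at each of about $\log(\kappa\log D)$ scales, which multiplies the disagreement by a factor of that order per cycle.
- By [1, Theorem 3], a layer with Laplacian eigenratio below $\sqrt2$ synchronizes Lipschitz nodes at large gain when the noise is shared. Non-bipartite Ramanujan graphs of large degree have this property. The next section shows that the same layers desynchronize the same nodes when the noises are independent.

## 6. Destroying synchronization through noise

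**Theorem 2.** *Let $f$ be continuous and globally $K_L$-Lipschitz in $x$, and let the noise layer be connected and $D$-regular. For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $n_x$ and the noise layer, with the following property. If $\tilde X(0)\ne0$, then a.s. every limit point of $t^{-1}\log|\tilde X(t)|$ for (1) is within*
$$\varepsilon(\sigma^*D)^2+C_\varepsilon(K_L+\sigma\lambda_N)$$
*of $(\sigma^*D)^2\Lambda$. In particular, if $D\ge D_0$ and $\sigma^*$ is large enough, the nodes a.s. separate exponentially.*

*Proof.* Let $\Phi_t$ act on each of the $n_x$ columns of $y\in(\mathbf 1^\perp)^{n_x}$. Every nonzero $y$ still has exponent $\Lambda$. The drift of $\log|y|$ is a continuous function on the unit sphere, so its mean is $\Lambda$ under every invariant law of $y/|y|$. Weak limits of time-averaged laws are invariant. By compactness,
$$t^{-1}\mathbb E\log(|\Phi_ty|/|y|)\to\Lambda\quad\text{uniformly in }y.$$

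Fix $t_\varepsilon$ at which the error is at most $\varepsilon$, and set
$$P(y)=\frac1{t_\varepsilon}\int_0^{t_\varepsilon}\mathbb E\log|\Phi_sy|\,ds.$$
This function is smooth away from zero, because $\Phi_s^{\pm1}$ has all moments. It satisfies $P(ay)=P(y)+\log a$ for $a>0$, and $|\mathcal LP-\Lambda|\le\varepsilon$. In particular, $P-\log|y|$ and $|y||\nabla P|$ are bounded.

For (1), $y=(I-W)x$ solves (2) with noise gain $-\sigma^*D$ and an added drift. The norm of this drift is at most $(K_L+\sigma\lambda_N)|y|$ times a constant depending on the layer. Apply Itô's formula to $P(y)$. Its martingale part has a bounded quadratic variation rate, so it is $o(t)$ a.s. This proves the estimate. For the last assertion take $\varepsilon=\Lambda/2$. ∎

## 7. Application to collective decision making

The decision model of [1] has scalar nodes with $f(x)=x-x^3$, $\sigma=1$, and noise $(x_i-\bar x)\,db_i$. Inserting a gain $\gamma$ gives (1) on the complete layer with $\sigma^*=\gamma/N$, up to the signs of the $b_i$. The cubic drift is not globally Lipschitz, but the obstruction persists on every layer covered by Theorem 1.

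**Corollary 1.** *Let $f(x)=x-x^3$, and let the noise layer be connected and $D$-regular with $D\ge D_0$. For each communication graph and $\sigma$, and for all sufficiently large $\sigma^*$, the disagreement started from any $\tilde X(0)\neq0$ decays exponentially with probability zero.*

*Proof.* On the event of exponential decay, the martingale part $M$ of $\bar x$ converges. Then $z=\bar x+M(\infty)-M(t)$ satisfies $\dot z=N^{-1}\sum_if(x_i)$, with $x_i=z+o(1)$. Hence $\limsup|z|\le1$. Eventually all $x_i$ lie in $[-2,2]$, where $f$ is $11$-Lipschitz. The Itô estimate for $P(y)$ then gives exponential growth a.s. on this event, which is a contradiction. ∎

The constants computed in the Appendix of [1] would instead predict synchronization whenever $\gamma^2>2$. The discrepancy comes from the value $\bar K_g=1$. In the notation of [1], $e^TG(X)$ is the vector $(e_i^2)_i$. Its squared norm is $\sum_ie_i^4$, which can be as small as $|e|^4/N$.

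Similarly, [5, Section 3.2] asserts almost sure convergence of consensus-based optimization at every noise strength. For a constant objective that model is an instance of (1). Theorem 2 shows that the assertion fails for large populations and strong noise.

## 8. Conclusions

The common source in a noise-diffusion layer cannot in general be replaced by local generators. With independent sources, every connected regular layer of sufficiently large degree amplifies disagreement, at a rate bounded on both sides by its local geometry. Three problems remain open: (i) the sign of $\Lambda$ for small degrees, in particular on long cycles; (ii) the value of $\Lambda$ when $\nu$ is not polynomially bounded by $\kappa\log D$; (iii) irregular and directed layers.

## Appendix

### Proof of Lemma 3

For a stopping time $t_0$ and a node $j$ chosen at that time, variation of constants gives
$$y_j(t)=\mathcal E_j(t_0,t)\Big[y_j(t_0)-\frac1D\sum_{k\sim j}\int_{t_0}^t\mathcal E_j(t_0,s)^{-1}y_k\,db_k\Big].$$
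Stop at $T\wedge\tau$, or earlier if $\mathcal E_j(t_0,\cdot)$ falls to $1/B$. The martingale in the bracket then has quadratic variation at most $TK^2B^4/D^2$. So, outside an event of probability $D^{-10}$, up to that time
$$|y_j(t)|\ge\mathcal E_j(t_0,t)\big(|y_j(t_0)|-B^3/2D\big).\tag{7}$$

**Case $|y(0)|\ge B$.** Put $m=\lfloor\ell^{2/3}/4\rfloor$, and let $t_0$ be the first time at which $\max_j|y_j|\ge|y|/4$. Before $t_0$, the drift in (3) is at least $1/4$. It is likely that $\sup_{t\le m}|M|\le m/8$. If also $\tau>T$, then $t_0\le m$, since otherwise $|y(m)|\ge Be^{m/8}>KB$.

Some node $j$ then has $|y_j(t_0)|\ge Be^{-m/8}/4$. It is likely that $\mathcal E_j(t_0,t)\ge e^{-m}$ for the next $m$ time units. By (7), $|y_j|\ge B^{1/2}$ throughout that period. Thus $\Sigma(y(n),T-n)=\beta$ for at least $m$ integers $n$, and $m\beta\ge\mathcal A$.

**Case $\sum_j\chi_3(y_j(0))\ge1$.** Choose a set $S$ of nodes with $|y_j(0)|\ge B^3/D$ such that the weights $a_j=\min\{|y_j(0)|,D^{-1/4}\}$, $j\in S$, have total $a\in[1,2]$. Then $|S|\le2D$. Set $a_j=0$ outside $S$, and define
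$$\xi_j=\tfrac12a_j\mathcal E_j,\qquad \tau_j=\inf\{t:\mathcal E_j(t)\le e^{t/2}/B\},$$
$$\eta_0=\kappa^{-1/2000}\ell^{-1/4},\qquad \eta_1=\ell^{-1/8}.$$
The length $w=\log(\eta_1/\eta_0)$ lies between $c\mathcal A$ and $\mathcal A$.

Let $\zeta_j(n)=\xi_j(n)$ at the first $\lceil\mathcal A\rceil$ integers $n<T\wedge\tau_j$ for which $\xi_j(n)\in[\eta_0,\eta_1]$. Let $\zeta_j(n)=0$ otherwise. These sequences are independent over $j$.

A nonzero $\zeta_j(n)$ is at least $\max\{\eta_0,B^2e^{n/2}/2D\}\ge\theta(T-n)$. By (7), it is therefore likely that either $\tau\le T$ or
$$\sum_{n<T}\Sigma(y(n),T-n)\ge Z:=\sum_{n<T}\min\Big\{\beta,\ \frac1D\sum_i\max_{j\sim i}\zeta_j(n)\Big\}.$$
It remains to show that $Z\ge c\mathcal A$ is likely.

*One node.* Let $j\in S$. Under the tilted law, $\tau_j>T$ with probability $1-o(1)$. On that event $\xi_j(T)>1$, so $\log\xi_j$ crosses $[\log\eta_0,\log\eta_1]$ before time $T$. After first hitting the midpoint, it stays in this interval for time $w/2$ with probability $1-o(1)$. Undoing the tilt gives
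$$\sum_n\mathbb E\zeta_j(n)\ge c\,a_j\mathcal A.\tag{8}$$

For all $t,x>0$ we have $(x+t/2)/\sqrt t\ge\sqrt{2x}$, and hence $\mathbb P(\mathcal E_j(t)\ge e^x)\le e^{-x}/\sqrt{4\pi x}$. Since $a_j\le D^{-1/4}$, it follows that
$$\mathbb P(\xi_j(n)\ge s)\le\frac{Ca_j}{s\sqrt\ell}\quad(s\ge\eta_0),\qquad \sum_j\mathbb E\zeta_j(n)\le\frac{C\mathcal A}{\sqrt\ell}=o(\beta).\tag{9}$$

*Overlaps.* Put $\mu_i=\sum_{j\sim i}a_j$. Then $\sum_i\mu_i=Da$. Counting common neighbors gives
$$\sum_i\mu_i^2\le Da\,(D^{-1/4}+2/\kappa)\le3Da\,\kappa^{-1/4}.$$
So $I=\{i:\mu_i\le6\kappa^{-1/4}\}$ satisfies $\sum_{i\in I}\mu_i\ge D/2$.

Fix $n$. For $i\in I$ and $j\sim i$, let $\Omega_{ij}$ be the event that $\zeta_k(n)=0$ for all other neighbors $k$ of $i$, and that $\sum_{k\ne j}\zeta_k(n)\le\beta/2$. This event is independent of $\zeta_j$, and by (9) it has probability $1-o(1)$.

Since $\eta_1\le\beta/2$, the cap $\beta$ is inactive on $\Omega_{ij}$. Thus the $n$-th term of $Z$ is at least
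$$D^{-1}\sum_{i\in I}\sum_{j\sim i}\zeta_j(n)1_{\Omega_{ij}}.$$
Together with (8), this gives $\mathbb EZ\ge c\mathcal A$.

*Concentration.* Let $Z_j$ be $Z$ with $\zeta_j$ replaced by zero. Then $0\le Z-Z_j\le\sum_n\zeta_j(n)\le2\mathcal A\eta_1$. Also $\sum_j(Z-Z_j)\le Z$. Indeed, this property holds for a maximum and is preserved by sums. It is also preserved by $s\mapsto\min\{\beta,s\}$, because $\min\{\beta,s\}/s$ is nonincreasing. Lemma 2 now gives $\mathbb P(Z\le\mathbb EZ/2)\le\exp(-c\ell^{1/8})$. ∎

### Proof of Lemma 4

Here $|y(0)|\le B^2$, and all times satisfy $e^t\le D^{0.01}$. Write $\theta_n=\theta(T'-n)$.

**Localization.** Let $S=\{j:|y_j(0)|\ge D^{-1/4}\}$, so that $|S|\le D^{1/2}B^4$. Apply (4) to single nodes and use $\sum_jh_j^4\le D^{-3}|y|^4$. This gives
$$\sum_{j\notin S}\mathbb Ey_j(t)^4\le e^{9t}\big(D^{-1/2}B^4+3tD^{-3}B^8\big)\le D^{-0.4}.$$
It is therefore likely that no node outside $S$ reaches $D^{-1/1000}$ in modulus at an integer time $n<T'$.

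Let $I$ be the set of nodes that have a neighbor in $S$ and satisfy $|y_i(0)|\le D^{-0.9}$. Since $y(0)\notin K\mathcal G$, at most $2KD^{0.9}$ nodes violate the latter bound. It is thus likely that restricting the sum over $i$ in $\Sigma$ to $I$ changes $\sum_n\Sigma$ by $o(1)$. Moreover,
$$|I|\le D^{3/2}B^4,\qquad \sum_{i\in I}\mathbb Ey_i(T')^2\le|I|\,D^{-1.78}\le D^{-1/4}.\tag{10}$$

**Removing one source.** Let $y^k$ solve (2) from $y(0)$ with $b_k$ replaced by zero, and put
$$\Delta(t)=\sum_k\sum_{i\ne k}\big(y_i(t)-y_i^k(t)\big)^2.$$
Itô's isometry gives $(\mathbb E\Delta)'\le(1+1/D)\mathbb E\Delta+\mathbb E|y|^2/D$. Hence $\mathbb E\Delta\le D^{-0.9}$.

The martingale $M_i=y_i^i$ is independent of $b_i$. Define $\hat y_i$ by
$$d\hat y_i=\hat y_i\,db_i+dM_i,\qquad \hat y_i(0)=y_i(0).$$
The error $\delta=\sum_i\mathbb E(y_i-\hat y_i)^2$ satisfies $\delta'\le\delta+\mathbb E\Delta/D^2$, so $\delta\le D^{-2.8}$. By (10) and Cauchy–Schwarz,
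$$\sum_{i\in I}\mathbb E|y_i(T')-\hat y_i(T')|\le D^{-1/2}.\tag{11}$$

Let $\mathbb E_i$ and $\mathbb P_i$ denote integration over $b_i$ alone, and put $X_i=\chi_4(y_i(T'))$. The operators $Q_i=1-\mathbb E_i$ are commuting orthogonal projections in $L^2$. For $i\ne k$,
$$\mathbb E[Q_iX_i\,Q_kX_k]=\mathbb E[Q_iQ_kX_i\,Q_iQ_kX_k]\le\tfrac12\big(\|Q_kX_i\|_2^2+\|Q_iX_k\|_2^2\big).$$
Since $\chi_4$ is $1$-Lipschitz and $y^k$ does not depend on $b_k$, we have $\|Q_kX_i\|_2\le\|y_i(T')-y_i^k(T')\|_2$. Therefore
$$\mathbb E\Big(\sum_{i\in I}Q_iX_i\Big)^2\le D^{-1/4}+D^{-0.9}.$$
With (11), it is likely that
$$\sum_iX_i\ge\sum_{i\in I}\mathbb E_i\chi_4(\hat y_i(T'))-2.\tag{12}$$

**Inputs at different times add up.** Fix $i$ and write $\mathcal E=\mathcal E_i$. Then
$$\hat y_i(T')=y_i(0)\mathcal E(T')+\sum_{n<T'}J_n\Pi_n,$$
where
$$J_n=\int_n^{n+1}\mathcal E(s,n+1)\,dM_i(s),\qquad \Pi_n=\mathcal E(n+1,T').$$
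These integrals are well defined because $M_i$ is independent of $b_i$.

Reflect the Brownian bridge of $b_i$ on $[n,n+1]$ about its chord. This preserves the law and the values at integer times. In the sum above it changes only $J_n$, say into $J_n'$.

Let $\Omega_n$ be the intersection of the following three independent events, in which $m$ runs over integers:

1. $\mathcal E(m,n)\le1$ for $0\le m\le n$;
2. $\mathcal E(n,n+1)<1$;
3. $\mathcal E(n+1,m)>1$ for $n+1<m\le T'$, and $B^{-1}\le\Pi_ne^{-(T'-n)/2}\le B$.

The events $\Omega_n$ are disjoint, since on $\Omega_n$ the sequence $(\Pi_m)_{0\le m<T'}$ has its unique maximum at $n$. Event 1 has probability at least $c$, because it asks a Gaussian random walk with negative drift to stay nonpositive. Similarly, event 3 has tilted probability at least $c$.

Put $\tilde Y_{i,n}=\max_{j\sim i}|y_j^i(n)|$, which does not depend on $b_i$. For an absolute constant $c_2\in(0,1)$ fixed below, let
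$$q_{i,n}=\mathbb P_i\big(\mathcal E(n,n+1)<1,\ |J_n-J_n'|\ge c_2\tilde Y_{i,n}/D\big).$$
This variable is $\mathcal F_{n+1}$-measurable.

Suppose that $\theta_n/2\le\tilde Y_{i,n}\le2B^2$. On $\Omega_n$, the number $s=c_2\tilde Y_{i,n}\Pi_n/2D$ lies in $[2B^4/D,\,D^{-1/4}]$, so $\chi_4(s)\ge s/2$. If $|J_n-J_n'|\ge c_2\tilde Y_{i,n}/D$, then $\hat y_i(T')$ or its reflected version has modulus at least $s$. Average over the reflection, use the independence of the three time intervals, and sum over $n$. We obtain
$$\mathbb E_i\chi_4(\hat y_i(T'))\ge\frac cD\sum_{n<T'}\tilde Y_{i,n}\,q_{i,n}\,1_{\{\theta_n/2\le\tilde Y_{i,n}\le2B^2\}}.\tag{13}$$

**Estimate of $q_{i,n}$.** Let
$$\Gamma_n=\{\Delta(n)\le D^{-1/2},\ |y(n)|\le B^2\}\in\mathcal F_n.$$
On $\Gamma_n\cap\{Y_i(n)\ge\theta_n\}$ we have $Y_i(n)/2\le\tilde Y_{i,n}\le2B^2$. We claim that $\mathbb E[q_{i,n}\mid\mathcal F_n]\ge c_3>0$ on this event.

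Condition on $\mathcal F_n$ and on $b_i$. Then $J_n-J_n'=\int_n^{n+1}\varphi\,dM_i$, where the continuous function $\varphi$ is a.s. not identically zero. Its law, after a shift of time, is fixed. So with probability at least $c$ we have $\mathcal E(n,n+1)<1$, $\sup|\varphi|\le C$ and $\int\varphi^2\ge c$. Fix such a path of $b_i$.

We have $d\langle M_i\rangle=D^{-2}r^2dt$, where $r^2=\sum_{j\sim i}(y_j^i)^2$ is a submartingale. The conditional second moment of $J_n-J_n'$ is therefore at least $c\,r(n)^2/D^2$.

Inequality (4) also holds for the coordinates $j\ne i$ of $y^i$. For $n\le s\le n+1$ it gives
$$\mathbb E[r(s)^4\mid\mathcal F_n]\le C\big(r(n)^4+B^8/D^2\big)\le Cr(n)^4,$$
because $r(n)\ge D^{-1/1000}/2$. By the Burkholder–Davis–Gundy inequality, the conditional fourth moment of $J_n-J_n'$ is at most $Cr(n)^4/D^4$. Since $r(n)\ge\tilde Y_{i,n}$, the Paley–Zygmund inequality proves the claim for a suitable $c_2$.

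**Summing over time.** Put
$$s_n=1_{\Gamma_n}\min\Big\{\beta,\ \frac1D\sum_{i\in I}Y_i(n)1_{\{Y_i(n)\ge\theta_n\}}\Big\}.$$
Let $\bar q_n\in[0,1]$ be the average of the $q_{i,n}$, $i\in I$, with weights $Y_i(n)1_{\{Y_i(n)\ge\theta_n\}}$, taking $\bar q_n=1$ if all weights vanish. By (13), the sum on the right of (12) is at least $c\sum_ns_n\bar q_n$.

The variable $s_n\le\beta$ is $\mathcal F_n$-measurable, and $\mathbb E[\bar q_n\mid\mathcal F_n]\ge c_3$ when $s_n>0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\beta^{-1}\sum_{m<n}s_m\big(c_3/2-\bar q_m\big)\Big)$$
is a supermartingale. It is therefore likely that
$$\sum_ns_n\bar q_n\ge\frac{c_3}2\sum_ns_n-3\beta\log\ell,$$
and $\beta\log\ell=o(\mathcal A)$.

Finally, it is likely that $\Delta(n)\le D^{-1/2}$ for all $n<T'$. Together with the localization step, this gives $\sum_ns_n\ge\sum_n\Sigma(y(n),T'-n)-o(1)$. Substituting in (12) proves the lemma. ∎
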